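\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}

\newcommand{\R}{\mathbf{R}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Argmin}{Argmin}

\begin{document}

\title[Penalty schemes with symmetric data]{Forward-backward penalty schemes with symmetric data: the theorems of Baillon and Bruck under penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The splitting forward-backward penalty algorithm
$$x_{n+1}=(I+\lambda_nA+\lambda_n\beta_n\partial\Psi_2)^{-1}\big(x_n-\lambda_n\nabla\Phi(x_n)-\lambda_n\beta_n\nabla\Psi_1(x_n)\big)$$
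approximates the zeros of $A+\nabla\Phi+N_C$ in a Hilbert space, where $C$ is the set of common minimizers of $\Psi_1$ and $\Psi_2$. Without penalization, classical theorems of Baillon and Bruck turn weak convergence into strong convergence when the operator is odd or the potential is even. We ask what remains of them under penalization. For the model penalty $\frac12\dist_C^2$, the usual convergence theory rests on the condition $\sum\lambda_n/\beta_n<\infty$. We prove that, for nondecreasing parameters $\beta_n$ with a doubling property, Baillon's strong ergodic theorem holds if and only if this series \emph{diverges}. When it converges, there is a problem meeting all the hypotheses of Czarnecki, Noun and Peypouquet whose averages converge only weakly, and a linear problem with a least-squares penalty whose averages have no weak limit. Bruck's theorem, by contrast, holds for every nondecreasing sequence $(\beta_n)$. For oscillating parameters it can fail even for two convex quadratic forms.
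\end{abstract}

\maketitle

\section{Introduction}

In 1975, R. Bruck \cite{Bruck} published two convergence theorems for the inclusion
$$\dot x(t)+\partial\Phi(x(t))\ni0$$
in a real Hilbert space $\HH$. The first gives weak convergence whenever the convex function $\Phi$ has a minimizer. The second gives strong convergence when $\Phi$ is even. A year later, both had counterparts for a maximal monotone operator $A$: the time averages of a solution of
$$\dot x(t)+Ax(t)\ni0$$
converge weakly if $A$ has a zero (J.-B. Baillon and H. Br\'ezis \cite{BB}), and strongly if $A$ is odd (J.-B. Baillon \cite{Bai76}). The last statement is a nonlinear form of von Neumann's mean ergodic theorem. Baillon's counterexample of 1978 \cite{Bai78} shows that the symmetry cannot simply be omitted.

In 2010, H. Attouch and M.-O. Czarnecki \cite{AC} carried the two weak theorems over to the penalized system
$$\dot x(t)+Ax(t)+\beta(t)\partial\Psi(x(t))\ni0,$$
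in which a growing parameter $\beta$ enforces the constraint $C=\Argmin\Psi$. They introduced a summability condition on the Fenchel conjugate of $\Psi$, which asks $\beta$ to grow fast enough. For $\Psi=\frac12\dist_C^2$, it says that $1/\beta$ is integrable.

\subsection*{Discretization}
Backward and forward-backward versions were analyzed by Attouch, Czarnecki and J. Peypouquet \cite{ACP1,ACP2} in 2011, and a forward version by Peypouquet \cite{Pey} in 2012. In 2014, Czarnecki, N. Noun and Peypouquet \cite{CNP} merged the three into the \emph{splitting forward-backward penalty algorithm}
\begin{equation}\tag{SFBP}
x_{n+1}=(I+\lambda_nA+\lambda_n\beta_n\partial\Psi_2)^{-1}\big(x_n-\lambda_n\nabla\Phi(x_n)-\lambda_n\beta_n\nabla\Psi_1(x_n)\big),\qquad n\ge1,
\end{equation}
where $\Psi=\Psi_1+\Psi_2$. For the model penalty $\frac12\dist_C^2$, the Attouch--Czarnecki condition becomes
\begin{equation}\label{fast}
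\sum_{n\ge1}\frac{\lambda_n}{\beta_n}<\infty .
\end{equation}
The theory has since been extended in many directions; see \cite{ACC,BanBot,BCCH,BC,QPS,QSP}. To our knowledge, strong convergence has been obtained there from strong monotonicity or its variants, from compactness, or from an added Tikhonov term. The two classical theorems based on symmetry do not seem to have been examined.

\subsection*{Symmetry under penalization}
Do these two theorems hold for (SFBP)? Under \eqref{fast}, one expects the iterates to imitate the flow of the constrained operator $A+\nabla\Phi+N_C$. This operator is odd when the data are symmetric, so Baillon's theorem applies to its flow. The expectation turns out to be wrong, and the right condition is the negation of \eqref{fast}. For symmetric data we prove the following.
\begin{itemize}
\item[i)] If \eqref{fast} fails and $(\beta_n)$ grows regularly, the averages converge strongly. This holds for squared distances, least-squares penalties, indicator functions and their sums (Theorem \ref{T1}).
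\item[ii)] For every such sequence of parameters satisfying \eqref{fast}, the averages may converge only weakly under the hypotheses of \cite{CNP}. With a least-squares penalty, they may have no weak limit (Theorem \ref{T2}).
\item[iii)] If $A$ is a subdifferential, the iterates converge strongly for every nondecreasing $(\beta_n)$ (Theorem \ref{T3}). For oscillating $(\beta_n)$ this can fail, even with quadratic data (Theorem \ref{T4}).
\end{itemize}

\subsection*{Organization of the paper}
Section \ref{S2} contains the hypotheses and the statements. In Section \ref{S3} we specialize them to known algorithms and compare them with earlier results. Section \ref{S4} explains on a three-dimensional system why \eqref{fast} is the threshold. All proofs are in Section \ref{S5}.

\section{Main results}\label{S2}

Let $A:\HH\rightrightarrows\HH$ be maximal monotone. Let $\Phi,\Psi_1:\HH\to\R$ be convex and differentiable, with gradients that are Lipschitz continuous with constants $L_\Phi$ and $L_{\Psi_1}$. Let $\Psi_2:\HH\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. We suppose that $\min\Psi_1=\min\Psi_2=0$ and put
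$$\Psi=\Psi_1+\Psi_2,\qquad C=\Psi^{-1}(0),\qquad \T=A+\nabla\Phi+N_C,\qquad S=\T^{-1}(0).$$
Given positive sequences $(\lambda_n)$ and $(\beta_n)$, we say that $(x_n)$ is generated by (SFBP) if
\begin{equation}\label{incl}
\xi_n:=\frac{x_n-x_{n+1}}{\lambda_n}=a_n+\nabla\Phi(x_n)+\beta_n\nabla\Psi_1(x_n)+\beta_nw_n
\end{equation}
for some $a_n\in Ax_{n+1}$ and $w_n\in\partial\Psi_2(x_{n+1})$. Its averages are
$$\widehat z_n=\frac1{\tau_n}\sum_{k=1}^n\lambda_kx_{k+1},\qquad\text{where }\ \tau_n=\sum_{k=1}^n\lambda_k,\quad\tau_0=0 .$$

\subsection{Assumptions}
The hypothesis of \cite{CNP} is the following, where $\sigma_C$ is the support function of $C$:
\begin{equation}\tag{$\mathrm H_0$}
\left\{\begin{array}{l}
\T\text{ is maximal monotone and }S\ne\emptyset;\\[2pt]
\sum\lambda_n\beta_n\big[\Psi^*(\zeta/\beta_n)-\sigma_C(\zeta/\beta_n)\big]<\infty\ \text{ for all }\zeta\text{ in the range of }N_C;\\[2pt]
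\sum\lambda_n=\infty,\quad\sum L_\Phi\lambda_n^2<\infty,\quad\limsup L_{\Psi_1}\lambda_n\beta_n<2 .
\end{array}\right.
\end{equation}
Under $(\mathrm H_0)$, the sequence $(\widehat z_n)$ converges weakly to a point of $S$ \cite[Theorem 1]{CNP}. The second line is the Attouch--Czarnecki condition. If $\Psi=\frac1p\dist_C^p$ with $p>1$ and $C\neq\HH$, it is equivalent to $\sum\lambda_n\beta_n^{-1/(p-1)}<\infty$.

We work instead with
\begin{equation}\tag{$\mathrm H_s$}
\left\{\begin{array}{rl}
i)&A(-x)=-Ax\text{ for all }x;\quad\Phi,\Psi_1,\Psi_2\text{ are even, and }\Phi(0)=0;\\[2pt]
ii)&\sum\lambda_n=\infty\quad\text{and}\quad\Gamma:=\sup_n\lambda_n(L_\Phi+\beta_nL_{\Psi_1})<2 .
\end{array}\right.
\end{equation}

\subsubsection*{On Part i)}
By translation, the center of symmetry may be any point, and the algorithm need not know it. For example, let $A$ be affine, $\Phi=\Psi_2=0$ and $\Psi_1(x)=\frac12\|Mx-b\|^2$. These data are symmetric about every solution of the system $Ax=0$, $Mx=b$.

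\subsubsection*{On Part ii)}
It follows from the last line of $(\mathrm H_0)$ once finitely many terms are discarded.

\subsubsection*{Two further notions}
A proper lower semicontinuous convex function $F$ with $F(0)=0$ is \emph{of order $p$} if
$$F(\theta x)\le|\theta|^pF(x)\qquad\text{for all }x\in\HH\text{ and }0<|\theta|\le1 .$$
Every even $F$ is of order $1$. If $M$ is a bounded linear operator and $U$ is a nonempty symmetric closed convex set, then $\|Mx\|^2$, $\dist^2_U(Mx)$ and the indicator function of $U$ are of order $2$, as are their sums. No error bound is implied: the range of $M$ need not be closed.

Set $\beta(t)=\beta_n$ for $\tau_{n-1}<t\le\tau_n$. The parameters are \emph{doubling} if $\beta$ is nondecreasing and $\beta(2t)\le K\beta(t)$ for some $K$ and all $t>0$.

\subsection{Convergence results}
We begin with an arbitrary odd operator.

\begin{thm}\label{T1}
Assume $(\mathrm H_s)$, with $(\lambda_n)$ bounded and doubling parameters. Let $\Psi_1$ and $\Psi_2$ be of order $p>1$, and suppose that
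\begin{equation}\label{slow}
\sum_{n\ge1}\lambda_n\beta_n^{-1/(p-1)}=\infty .
\end{equation}
Then, for every sequence generated by {\rm(SFBP)}, $(\widehat z_n)$ converges strongly to a point of $C$. If $\T$ is maximal monotone, this point lies in $S$.
\end{thm}

For $p=2$, condition \eqref{slow} is necessary.

\begin{thm}\label{T2}
Let $(\beta_n)$ be nondecreasing, and suppose that $\sum\lambda_n=\infty$, $\sup\lambda_n\beta_n<2$ and $\sum\lambda_n/\beta_n<\infty$. Let $\HH$ be separable and infinite-dimensional, and take $\Phi=\Psi_2=0$.
\begin{itemize}
\item[(i)] There are a skew-adjoint linear operator $A$, a symmetric closed convex set $C$ and a point $x_1$ such that, with $\Psi_1=\frac12\dist_C^2$, both $(\mathrm H_0)$ and $(\mathrm H_s)$ hold and $(\widehat z_n)$ converges weakly but not strongly.
\item[(ii)] If the parameters are doubling, there are a compact skew-adjoint operator $A$, a compact operator $M$ with $\|M\|\le1$ and a point $x_1$ such that, with $\Psi_1(x)=\frac12\|Mx\|^2$, the sequence $(\widehat z_n)$ has no weak limit. Here $\T$ is maximal monotone and $S=C$ is a two-dimensional subspace.
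\end{itemize}
\end{thm}

In the subdifferential case there is no such threshold. Put $\sigma_n=\sum_{k=1}^n\lambda_k\beta_k$.

\begin{thm}\label{T3}
Assume $(\mathrm H_s)$ with $A=\partial\Phi_2$, where $\Phi_2$ is proper, convex, lower semicontinuous and even. Suppose that $(\beta_n)$ is nondecreasing or, more generally, that
\begin{equation}\label{overlap}
\sum_{n\ge1}\min\Big\{\frac{\lambda_n}{\tau_n},\frac{\lambda_n\beta_n}{\sigma_n}\Big\}=\infty .
\end{equation}
Then every sequence $(x_n)$ generated by {\rm(SFBP)} converges strongly to a point of $S$.
\end{thm}

Condition \eqref{overlap} cannot be removed.

\begin{thm}\label{T4}
There are positive semidefinite operators $P,Q$ of norm at most $\frac12$ on a separable Hilbert space, steps $\lambda_n\in(0,\frac12]$ with $(\lambda_n)\in\ell^2\setminus\ell^1$, and a point $x_1$ such that the sequence
$$x_{n+1}=x_n-\lambda_nPx_n-Qx_n$$
converges to $0$ weakly but not strongly.
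\end{thm}

This is (SFBP) with $A=0$, $\Psi_2=0$, $\Phi(x)=\frac12\ip{Px}x$, $\Psi_1(x)=\frac12\ip{Qx}x$ and $\beta_n=1/\lambda_n\to\infty$.

\subsection{Scope of the results}
We prove the necessity of \eqref{slow} only for $p=2$, and we do not claim that doubling or \eqref{overlap} is necessary. The operator in Theorem \ref{T2}(i) is unbounded. The examples of Theorems \ref{T2}(ii) and \ref{T4} have bounded operators, but lie outside the Attouch--Czarnecki condition. Under $(\mathrm H_s)$ one has $x_{n+1}-x_n\to0$ (Lemma \ref{Ldiss}), so all statements on $\widehat z_n$ also hold for the other average used in \cite{CNP}, namely $z_n=\tau_n^{-1}\sum_{k\le n}\lambda_kx_k$.

\section{Comparison with earlier results}\label{S3}

\subsection{No penalization}
Take $\Psi=0$ and $\beta_n=1$. Theorems \ref{T1} and \ref{T3} then give the theorems of Baillon and Bruck for the forward-backward algorithm. Results of this kind are classical for the proximal point algorithm; see \cite{BL} and the survey \cite{PS}. For forward-backward iterations, strong convergence can also be inherited from the continuous flow \cite{CP}. Theorem \ref{T2}(i) shows that $(\mathrm H_0)$ allows no such transfer from the flow of $\T$: that flow converges strongly in average by \cite{Bai76}, and the algorithm does not.

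\subsection{The backward and the forward algorithms}
If $\Phi=\Psi_1=0$, (SFBP) is the prox-penalization method of \cite{ACP1}. With unit steps, $\beta_n=n^\kappa$ and $\Psi_2=\frac1p\dist_C^p$, the Attouch--Czarnecki condition means $\kappa>p-1$. Theorem \ref{T1} covers the complementary range $0\le\kappa\le p-1$.

If $A=0$ and $\Psi_2=0$, one obtains the diagonal gradient scheme of \cite{Pey}. For this scheme and its proximal-gradient extension, weak convergence is proved in \cite{Pey,CNP,BCCH} under a geometric condition on $\Psi$, together with compactness or a restriction on the growth of $(\beta_n)$. For even potentials and nondecreasing parameters, Theorem \ref{T3} gives strong convergence with none of these.

\subsection{Smooth penalization}
For the forward-backward scheme of \cite{ACP2},
\begin{equation}\tag{FBP}
x_{n+1}=(I+\lambda_nA)^{-1}\big(x_n-\lambda_n\beta_n\nabla\Psi_1(x_n)\big),
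\end{equation}
Theorems \ref{T1} and \ref{T2} combine into an exact criterion.

\begin{cor}
Let $\HH$ be separable and infinite-dimensional. Let the parameters be doubling, with $\sum\lambda_n=\infty$ and $\sup\lambda_n\beta_n<2$. The following are equivalent for {\rm(FBP)}:
\begin{itemize}
\item[i)] $\sum\lambda_n/\beta_n=\infty$;
\item[ii)] the averages converge strongly whenever $A$ is odd and $\Psi_1=\frac12\dist^2_C$ with $C=-C$;
\item[iii)] the averages converge strongly whenever $A$ is odd and $\Psi_1(x)=\frac12\|Mx\|^2$ with $\|M\|\le1$;
\item[iv)] the averages converge weakly for all the data in {\rm iii)}.
\end{itemize}
\end{cor}

For $\lambda_n=n^{-a}$ and $\beta_n=n^a$ with $0<a<1$, these properties hold exactly when $a\le\frac12$. The weak convergence theory of \cite{ACP2,CNP} for $\frac12\dist_C^2$ requires $a>\frac12$.

\section{An illustration: a friction that acts only once}\label{S4}

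The formal computation in this section is motivation only. Consider a skew operator on $\R\times\CC$ and the penalty $\Psi(s,y)=\frac q2|y|^2$, giving the system
$$\dot s=-b\delta\re y,\qquad\dot y=b(\delta s-iy)-q\beta(t)y .$$
Put $\omega=b/q$. If $\delta$ is small, $y$ stays close to the value $\delta\omega s/(\beta+i\omega)$ that makes $\dot y$ vanish. The feasible coordinate then obeys
$$\dot s\approx-b\delta^2\,\frac{\omega\beta(t)}{\omega^2+\beta(t)^2}\;s .$$
The friction coefficient peaks at $\beta=\omega$, as in the matching of a resistor to a reactance in circuit theory. Afterwards it decays like $1/\beta$.

If $1/\beta$ is not integrable, the friction eventually drives $s$ to zero, whatever happens to $s$ in the meantime. If $1/\beta$ is integrable, it is a pulse: it damps $s$ during a period selected by $\omega$, and then leaves $s$ free. By attaching infinitely many such blocks to different directions of $C$, with widely separated values of $\omega$, one can make the algorithm perform any prescribed sequence of projections onto hyperplanes of $C$. Lemma \ref{Lpulse} is the rigorous version.

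\section{Proofs}\label{S5}

The positive results rest on two elementary lemmas. We use the Baillon--Haddad theorem \cite{BH}: if $F$ is convex and $\nabla F$ is $L$-Lipschitz continuous, then $\|\nabla F(x)-\nabla F(y)\|^2\le L\ip{\nabla F(x)-\nabla F(y)}{x-y}$. Write
$$\Delta_n=x_{n+1}-x_n,\qquad\Omega_n=\Phi+\beta_n\Psi_1,\qquad G_n=\nabla\Omega_n(x_n),$$
$$d_n=\frac{\|\Delta_n\|^2}{2\lambda_n}+\ip{a_n}{x_{n+1}}+\ip{\nabla\Phi(x_n)}{x_n}+\beta_n\ip{\nabla\Psi_1(x_n)}{x_n}+\beta_n\ip{w_n}{x_{n+1}} .$$
Under $(\mathrm H_s)$ all five terms are nonnegative, by monotonicity between a point and its opposite.

\begin{lem}\label{Ldiss}
Under $(\mathrm H_s)$, the sequence $(\|x_n\|)$ is nonincreasing, $\sum\lambda_nd_n<\infty$, and
\begin{equation}\label{values}
\ip{a_n}{x_{n+1}}+\Phi(x_{n+1})+\beta_n\Psi(x_{n+1})\le3d_n .
\end{equation}
\end{lem}

\begin{proof}
Let $g=\ip{G_n}{x_n}$ and $e=\|\Delta_n\|^2/(2\lambda_n)$. The gradient of $\Omega_n$ vanishes at $0$ and is $(\Gamma/\lambda_n)$-Lipschitz continuous. Hence $\|G_n\|^2\le\Gamma g/\lambda_n$, and
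$$|\ip{G_n}{\Delta_n}|\le\sqrt{2\Gamma ge}\le\sqrt{\Gamma/2}\,(g+e).$$
By \eqref{incl},
$$\frac{\|x_n\|^2-\|x_{n+1}\|^2}{2\lambda_n}=e+\ip{\xi_n}{x_{n+1}}=d_n+\ip{G_n}{\Delta_n}\ge\big(1-\sqrt{\Gamma/2}\big)d_n ,$$
which proves the first two assertions. Convexity gives $\Omega_n(x_n)\le g$ and $\Psi_2(x_{n+1})\le\ip{w_n}{x_{n+1}}$. The descent lemma gives $\Omega_n(x_{n+1})\le g+\ip{G_n}{\Delta_n}+\Gamma e\le3(g+e)$, and \eqref{values} follows.
\end{proof}

\begin{lem}\label{Leven}
Let $F$ be of order $p\ge1$, let $\eta\in\partial F(x)$ and $y\in\dom F$. Then
\begin{equation}\label{even1}
|\ip\eta y|\le\ip\eta x+F(y).
\end{equation}
If $p>1$ and $p'=p/(p-1)$, then also
\begin{equation}\label{even2}
|\ip\eta y|\le2\ip\eta x+2\ip\eta x^{1/p'}F(y)^{1/p}.
\end{equation}
\end{lem}

\begin{proof}
The function $F$ is even, hence nonnegative. The subgradient inequality at the points $\pm\theta y$ gives $\theta|\ip\eta y|\le\ip\eta x+\theta^pF(y)$ for $0<\theta\le1$. The choice $\theta=1$ gives \eqref{even1}, and also \eqref{even2} when $F(y)\le\ip\eta x$. Otherwise take $\theta^p=\ip\eta x/F(y)$, or let $\theta\to0$ if $\ip\eta x=0$.
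\end{proof}

\subsection{Strong ergodic convergence: proof of Theorem \ref{T1}}
On $(\tau_{n-1},\tau_n]$, set $X(t)=x_{n+1}$ and $d(t)=d_n$. Let $\bar X$ be the continuous function that is affine on these intervals, with $\bar X(\tau_{n-1})=x_n$. Put
$$Y(s,t)=\int_s^tX,\qquad D(s,t)=\int_s^td,\qquad z(T)=\frac{Y(0,T)}T,\qquad R=\|x_1\| .$$
Thus $\widehat z_n=z(\tau_n)$, $\|X\|\le R$ and $D(0,\infty)<\infty$. The letter $c$ denotes constants that depend only on the data, the parameters and $x_1$. Since $(\lambda_n)$ is bounded,
\begin{equation}\label{interp}
\|X(t)-\bar X(t)\|\le c\sqrt{d(t)} .
\end{equation}

The treatment of $A$ in the first claim goes back to Baillon \cite{Bai76}; see also \cite{BrBr}. The last term of the estimate is due to the penalization.

\begin{claim}\label{C1}
For $0\le s<t$,
$$\big|\ip{\bar X(t)-\bar X(s)}{Y(s,t)}\big|\le c\,(t-s)D(s,t)+c\int_s^t\beta^{1/p}d^{1/p'}\int_s^t\Big(\frac d\beta\Big)^{1/p}.$$
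\end{claim}

\begin{proof}
Since $A$ is odd and monotone, $\ip{a_n\pm a_m}{x_{n+1}\pm x_{m+1}}\ge0$. Therefore
$$|\ip{a_n}{x_{m+1}}+\ip{a_m}{x_{n+1}}|\le d_n+d_m .$$
By \eqref{even1} and \eqref{values}, $|\ip{\nabla\Phi(x_n)}{x_{m+1}}|\le d_n+3d_m$. If $\eta$ is $\nabla\Psi_1(x_n)$ or $w_n$, then \eqref{even2} and \eqref{values} give
$$\beta_n|\ip\eta{x_{m+1}}|\le2d_n+6e_{n,m},\qquad e_{n,m}:=\beta_n^{1/p}d_n^{1/p'}(d_m/\beta_m)^{1/p}.$$
Altogether, $|\ip{\xi_n}{x_{m+1}}+\ip{\xi_m}{x_{n+1}}|\le c\,(d_n+d_m+e_{n,m}+e_{m,n})$. The derivative of $\bar X$ on $(\tau_{n-1},\tau_n)$ is $-\xi_n$, so the claim follows from the identity
$$\ip{\bar X(t)-\bar X(s)}{Y(s,t)}=\frac12\int_s^t\!\!\int_s^t\big[\ip{\bar X'(r_1)}{X(r_2)}+\ip{\bar X'(r_2)}{X(r_1)}\big]\,dr_1\,dr_2 .$$
\end{proof}

The doubling property enters only in the next claim.

\begin{claim}\label{C2}
The limit $\mu=\lim_{T\to\infty}\|z(T)\|^2$ exists, and $\sup_{t\le T}\|Y(0,t)-tz(T)\|=o(T)$.
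\end{claim}

\begin{proof}
Let $m(s,h)=Y(s,s+h)/h$. If $s\ge h/2$, then $\beta(s+h)\le K^2\beta(s)$. By H\"older's inequality, the bound of Claim \ref{C1} with $t=s+h$ is then at most $chD(s,s+h)$. With \eqref{interp} we obtain, for almost every $s\ge h/2$,
$$\Big|\frac{\partial}{\partial s}\|m(s,h)\|^2\Big|=\frac2{h^2}\big|\ip{X(s+h)-X(s)}{Y(s,s+h)}\big|\le\frac ch\Big(D(s,s+h)+\sqrt{d(s)}+\sqrt{d(s+h)}\Big).$$
Integration gives, for $l\ge1$ and $h/2\le s\le lh$,
\begin{equation}\label{shift}
\big|\,\|m(s,h)\|^2-\|m(h,h)\|^2\big|\le c\,D\big(h/2,(l+1)h\big)+c\sqrt{l/h}.
\end{equation}

Put $m_k=m(2^k,2^k)$. Since $m(2h,2h)$ is the midpoint of $m(2h,h)$ and $m(3h,h)$, inequality \eqref{shift} yields
$$\|m_{k+1}\|^2\le\|m_k\|^2+c\,D(2^{k-1},2^{k+2})+c\,2^{-k/2}.$$
The errors are summable, so $\|m_k\|^2$ has a limit $\mu$.

Fix an integer $j\ge1$. By \eqref{shift}, the squared norms of $m(j2^k,2^k)$, of $m((j+1)2^k,2^k)$ and of their midpoint $m(j2^k,2^{k+1})$ all tend to $\mu$ as $k\to\infty$. By the parallelogram law, the difference of the first two vectors tends to $0$. Hence $m(j2^k,2^k)-m_k\to0$ for each $j\ge1$.

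Now fix an integer $l$ and, for large $T$, choose $k$ with $l2^k\le T<2l2^k$. For $t\le T$, cut $[0,t]$ at the multiples of $2^k$. The first and the last piece each contribute at most $2R2^k$ to $\|Y(0,t)-tm_k\|$, and the others contribute $o(2^k)$ in total. Thus
$$\sup_{t\le T}\|Y(0,t)-tm_k\|\le\big(4R/l+o(1)\big)T .$$
In particular $\|z(T)-m_k\|\le4R/l+o(1)$. As $l$ is arbitrary, both assertions follow.
\end{proof}

At this point $z(T)$ could still drift slowly along a sphere. Condition \eqref{slow} provides times at which it can be compared with the distant past.

\begin{claim}\label{C3}
Let $\Theta(T)=\frac1T\int_0^T\beta^{1/p}d^{1/p'}\int_0^T(d/\beta)^{1/p}$. Then $\liminf_{T\to\infty}\Theta(T)=0$.
\end{claim}

\begin{proof}
Put $J(T)=\int_0^T\beta^{-p'/p}$ and $H(T)=\frac1T\int_0^Td^{1/p'}$. The monotonicity of $\beta$ and H\"older's inequality give $\Theta\le c\,\beta^{1/p}HJ^{1/p'}$, that is,
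$$\Theta^{p'}\,\frac{J'}J\le c\,H^{p'} .$$
By Hardy's inequality \cite[Theorem 327]{HLP}, $\int_0^\infty H^{p'}\le p^{p'}D(0,\infty)<\infty$. On the other hand, \eqref{slow} means that $J(T)\to\infty$, so $\int_1^\infty J'/J=\infty$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T1}, completed.}
Choose $T_j\to\infty$ such that $\Theta(T_j)\to0$ and $z(T_j)$ converges weakly to some $z_\infty$. Fix $s\ge0$. In the identity
$$\|Y(s,T)\|^2=2\int_s^T\ip{X(t)}{Y(s,t)}\,dt,$$
replace $X(t)$ by $\bar X(t)$ using \eqref{interp}, and then by $\bar X(s)$ using Claim \ref{C1}. This gives
$$\Big|\frac{\|Y(s,T)\|^2}{T^2}-\Big\langle\bar X(s),\frac2{T^2}\int_s^TY(s,t)\,dt\Big\rangle\Big|\le c\,D(s,\infty)+c\,\Theta(T)+\frac c{\sqrt T}.$$
By Claim \ref{C2}, the first term on the left tends to $\mu$, and $\frac2{T^2}\int_s^TY(s,t)\,dt-z(T)\to0$. Taking $T=T_j$, we get
$$|\mu-\ip{\bar X(s)}{z_\infty}|\le c\,D(s,\infty).$$
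Hence $\ip{x_n}{z_\infty}\to\mu$, and so $\ip{z(T)}{z_\infty}\to\mu$. Along $(T_j)$ this shows that $\|z_\infty\|^2=\mu$. Therefore $\|z(T)-z_\infty\|^2\to\mu-2\mu+\mu=0$.

By Jensen's inequality and \eqref{values}, $\Psi(\widehat z_n)\le3D(0,\infty)/(\beta_1\tau_n)\to0$, so $z_\infty\in C$. Finally, let $u^*=a+\nabla\Phi(u)+\zeta\in\T u$, with $a\in Au$ and $\zeta\in N_C(u)$. Since $\nabla\Omega_n(u)=\nabla\Phi(u)$, the Baillon--Haddad theorem and Young's inequality give
$$\ip{G_n-\nabla\Phi(u)}{x_{n+1}-u}\ge-\|\Delta_n\|^2/(2\lambda_n).$$
Combining this with \eqref{incl}, the monotonicity of $A$ and $\partial\Psi_2$, and $0\in\partial\Psi_2(u)$, we find
$$2\lambda_n\ip{u^*-\zeta}{x_{n+1}-u}\le\|x_n-u\|^2-\|x_{n+1}-u\|^2 .$$
Summing and dividing by $\tau_n$ yields $\ip{u^*}{z_\infty-u}\le\ip\zeta{z_\infty-u}\le0$. If $\T$ is maximal monotone, it follows that $0\in\T z_\infty$. \qed

\subsection{Failure of ergodic convergence: proof of Theorem \ref{T2}}

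\subsubsection{Emulating a product of projections}
Let $E$ be a real Hilbert space, and let $u_0,\nu_1,\nu_2,\dots$ be unit vectors in $E$. Define
$$u_k=u_{k-1}-\ip{\nu_k}{u_{k-1}}\nu_k .$$
We work in $\HH=E\times\ell^2(\CC)$, regarded as a real Hilbert space, and write $x=(v,y)$ with $y=(y^k)_{k\ge1}$. Given positive numbers $\delta_k,b_k,q_k$ with $\sum\delta_k\le1$ and $q_k\le1$, set
$$W(v,y)=\big(v,(y^k+i\delta_k\ip{\nu_k}v)_k\big),\qquad B(v,y)=\big(0,(ib_ky^k)_k\big),\qquad Q(v,y)=\big(0,(q_ky^k)_k\big).$$
The operator $W$ is bounded and invertible, and $B$ is skew-adjoint on its natural domain. So $A=W^*BW$ is skew-adjoint, hence odd and maximal monotone. Explicitly,
\begin{equation}\label{defA}
A(v,y)=\Big(\sum_kb_k\delta_k\re(y^k)\,\nu_k,\ \big(b_k(iy^k-\delta_k\ip{\nu_k}v)\big)_k\Big),
\end{equation}
and $(v,y)\in\dom A$ exactly when the second component is square summable.

\begin{lem}\label{Lpulse}
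Let $(\lambda_n)$ and $(\beta_n)$ be as in Theorem \ref{T2}, and let $0<\eps<1$. There are numbers $\delta_k,b_k,q_k$ as above, integers $1=N_1<N_2<\cdots$ and points $\tilde x_n=(v_n,y_n)\in\dom A$ such that:
\begin{itemize}
\item[a)] the residuals $r_n=\tilde x_{n+1}-\tilde x_n+\lambda_nA\tilde x_{n+1}+\lambda_n\beta_nQ\tilde x_n$ satisfy $\sum\|r_n\|\le8\eps$;
\item[b)] $v_n\in[u_{k-1},u_k]$ for $N_k\le n\le N_{k+1}$, and $y_n^j=0$ whenever $\ip{\nu_j}{v_n}=0$;
\item[c)] for $n=N_{k+1}-1$, the average $\tau_n^{-1}\sum_{l\le n}\lambda_l\tilde x_{l+1}$ is within $2\eps$ of $(u_k,0)$.
\end{itemize}
One can require $q_k=1$ for all $k$. If the parameters are doubling, one can instead require $q_k\le b_k=2^{-k}$ for all $k$.
\end{lem}

\begin{proof}
The hypotheses force $\beta_n\to\infty$. For $\omega>0$ let
$$\mathcal G(\omega)=\sum_{n\ge1}\lambda_n\frac{\omega\beta_n}{\omega^2+\beta_n^2}.$$
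This sum is finite because $\sum\lambda_n/\beta_n<\infty$. By monotone convergence, $\omega\mathcal G(\omega)\to\sum\lambda_n\beta_n=\infty$ as $\omega\to\infty$. If the parameters are doubling, the times in $[T,2T]$ contribute at least $T/(2K)$ to $\mathcal G(\beta(T))$, so $\mathcal G$ is unbounded on $[1,\infty)$.

\emph{Choice of the parameters.} Let $\eps_k=\eps2^{-k}$. Given $N_k$, put $\delta_k=\eps_k/N_k$ and choose $0<b_k\le\omega_k$ with
$$b_k\delta_k^2\,\mathcal G(\omega_k)\ge3/\eps_k .$$
This is possible with $b_k=\omega_k$. In the doubling case it is also possible with $b_k=2^{-k}$ and $\omega_k\ge1$. Set $q_k=b_k/\omega_k$ and, with the convention $\beta_0=\beta_1$,
$$h_n^k=\frac{\delta_k\omega_k}{\beta_n+i\omega_k},\qquad\pi_n^k=\lambda_nb_k\delta_k\re h_n^k=b_k\delta_k^2\lambda_n\frac{\omega_k\beta_n}{\omega_k^2+\beta_n^2}.$$
Since $\pi_n^k\le2\delta_k^2$, we have $\sum_{n<N_k}\pi_n^k\le\eps_k$. Choose $N_k'>N_k$ with $\sum_{n\ge N_k'}\pi_n^k\le\eps_k$. Then
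\begin{equation}\label{mass}
\sum_{n\notin[N_k,N_k')}\pi_n^k\le2\eps_k,\qquad\sum_{n\in[N_k,N_k')}\pi_n^k\ge\frac1{\eps_k}.
\end{equation}
Finally, choose $N_{k+1}>N_k'$ so large that
\begin{equation}\label{wait}
\tau_{N_k'}\le\eps_k\tau_{N_{k+1}-1},\qquad|h_n^j|\le\eps_j2^{-k}\quad\text{for }j\le k\text{ and }n\ge N_{k+1}.
\end{equation}

\emph{The approximate trajectory.} For $N_k\le n\le N_{k+1}$, let $v_n=u_k+\theta_n^k(u_{k-1}-u_k)$, where
$$\theta_n^k=\prod_{N_k\le l<n}(1+\pi_l^k)^{-1}\quad\text{if }n\le N_k',\qquad\theta_n^k=0\quad\text{if }n>N_k' .$$
Put $y_n^j=h_{n-1}^j\ip{\nu_j}{v_n}$. Then b) holds and $\|v_n\|\le1$. Since $|h_n^j|\le\delta_j\le\eps_j$, we have $\|y_n\|\le\eps$. Together with the first inequality of \eqref{wait}, this gives c). By the definition of $h_n^j$,
$$b_j\big(iy_{n+1}^j-\delta_j\ip{\nu_j}{v_{n+1}}\big)=-\beta_nq_jy_{n+1}^j\qquad(n\ge0).$$
Hence $\tilde x_{n+1}\in\dom A$, and
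$$r_n=\Big(v_{n+1}-v_n+\sum_j\pi_n^j\ip{\nu_j}{v_{n+1}}\nu_j,\ \big((1-\lambda_n\beta_nq_j)(y_{n+1}^j-y_n^j)\big)_j\Big).$$

Consider the first component. For $N_k\le n<N_k'$, the term $j=k$ cancels $v_{n+1}-v_n$. For $n=N_k'$, we have $\|v_{n+1}-v_n\|\le\theta^k_{N_k'}\le\eps_k$ by \eqref{mass}. For $N_k'<n<N_{k+1}$, we have $v_{n+1}=v_n$. By \eqref{mass}, the norms of the first components add up to at most $\sum_k3\eps_k=3\eps$.

For the second component, note that $|1-\lambda_n\beta_nq_j|\le1$ and
$$|y_{n+1}^j-y_n^j|\le|h_n^j-h_{n-1}^j|+|h_n^j|\,\|v_{n+1}-v_n\| .$$
Since $(\beta_n)$ is nondecreasing,
$$\sum_n|h_n^j-h_{n-1}^j|\le\int_0^\infty\frac{\delta_j\omega_j}{t^2+\omega_j^2}\,dt\le2\eps_j .$$
On each window $[N_k,N_{k+1}]$, the path $(v_n)$ has length at most $1$. So the first $j$ windows contribute at most $j\eps_j$ to $\sum_n|h_n^j|\,\|v_{n+1}-v_n\|$, and the others at most $\eps_j$, by \eqref{wait}. The norms of the second components add up to at most $\sum_j(j+3)\eps_j=5\eps$. This proves a).
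\end{proof}

Let $\Psi_1$ be convex with a $1$-Lipschitz gradient, and run (FBP) from $x_1=\tilde x_1$. Both $(I+\lambda_nA)^{-1}$ and $I-\lambda_n\beta_n\nabla\Psi_1$ are nonexpansive, so
$$\|x_{n+1}-\tilde x_{n+1}\|\le\|x_n-\tilde x_n\|+\|r_n\|+2\|\nabla\Psi_1(\tilde x_n)-Q\tilde x_n\| .$$
By a) and c), for every $k$,
\begin{equation}\label{track}
\|\widehat z_{N_{k+1}-1}-(u_k,0)\|\le10\eps+2\sum_{n\ge1}\|\nabla\Psi_1(\tilde x_n)-Q\tilde x_n\| .
\end{equation}

\subsubsection{Proof of Part {\rm(ii)}}
Take $E=\R^2$ and $u_0=(1,0)$. Let $\nu_k$ be normal to the line of polar angle $\sum_{j=2}^{k+1}1/j$. Then $u_k$ has this polar angle, and $\|u_k\|$ decreases to $\prod_{j\ge2}\cos(1/j)>\frac12$. The angles diverge and their increments vanish, so $(u_k)$ has two cluster points at distance greater than $1$.

Apply Lemma \ref{Lpulse} with $\eps=1/40$ and $q_k\le b_k=2^{-k}$. The operators $A$ and $M=Q^{1/2}$ are compact, and $\nabla\Psi_1=Q$. The right-hand side of \eqref{track} equals $\frac14$, so the $E$-component of $\widehat z_n$ does not converge. Thus $(\widehat z_n)$ has no weak limit. Here $C=E\times\{0\}$. The operator $\T$ is maximal monotone because $A$ is bounded, and $S=C$ because $A(C)\subset C^\perp$. \qed

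\subsubsection{A chain of quarter circles}\label{chain}
We use a device familiar from counterexamples on products of projections \cite{Hun,KM,KP}: projecting onto many nearby lines turns a vector through a right angle with little loss of norm.

Split the positive integers into consecutive blocks $\mathcal B_1,\mathcal B_2,\dots$, where $\mathcal B_m$ has $2^m$ elements, and set $\mathcal B_0=\emptyset$. Let $(e_m)$ be the canonical basis of $\ell^2$. Put $c_0=e_1$ and, if $k$ is the $l$-th element of $\mathcal B_m$,
$$c_k=\cos\frac{l\pi}{2^{m+1}}\;e_m+\sin\frac{l\pi}{2^{m+1}}\;e_{m+1}.$$
Then
$$\varrho:=\prod_{k\ge1}\ip{c_{k-1}}{c_k}=\prod_{m\ge1}\Big(\cos\frac\pi{2^{m+1}}\Big)^{2^m}>0 .$$

\subsubsection{Proof of Part {\rm(i)}}
Take $E=\ell^2$ and $u_0=e_1$. For $k\in\mathcal B_m$, let $\nu_k$ be a unit vector of $\spn\{e_m,e_{m+1}\}$ orthogonal to $c_k$. Then $u_k$ is a multiple of $c_k$, with norm at least $\varrho$. Apply Lemma \ref{Lpulse} with $\eps=\varrho/24$ and $q_k=1$.

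By b), for each $k$ only finitely many $y_n^k$ are nonzero. We can therefore choose $\rho_k>0$ with
\begin{equation}\label{rho}
(1+b_k)\rho_k\le2^{-k},\qquad\sum_k\sum_n\big(\rho_k|y_n^k|\big)^{1/2}\le\eps .
\end{equation}
Define
$$\varphi(v,y)=\frac12\sum_m|v^m|+\sum_k\frac{|y^k|}{\rho_k},\qquad C=\{x:\varphi(x)\le1\},\qquad\Psi_1=\tfrac12\dist_C^2 .$$
The set $C$ is closed, convex and symmetric. Each $v_n$ has norm at most $1$ and at most two nonzero coordinates, so $(v_n,0)\in C$. Let $(v',y')$ be the projection of $\tilde x_n$ onto $C$. Firm nonexpansiveness of the projection and the bound $|y'^k|\le\rho_k$ give
$$\|\nabla\Psi_1(\tilde x_n)-Q\tilde x_n\|^2=\|(v',y')-(v_n,0)\|^2\le\ip{y_n}{y'}\le\sum_k\rho_k|y_n^k| .$$
By \eqref{rho}, the right-hand side of \eqref{track} is at most $12\eps=\varrho/2$. As $k$ runs through the last elements of the blocks, the vectors $u_k$ are pairwise orthogonal. The corresponding averages are thus at mutual distances at least $(\sqrt2-1)\varrho$, and $(\widehat z_n)$ does not converge strongly.

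It remains to verify $(\mathrm H_0)$, which gives weak convergence by \cite[Theorem 1]{CNP}. Clearly $0\in S$, and the conditions on the steps hold. Since $\Psi_1^*=\sigma_C+\frac12\|\cdot\|^2$, the Attouch--Czarnecki condition is \eqref{fast}. Only the following point is left.

\begin{claim}
The operator $A+N_C$ is maximal monotone.
\end{claim}

\begin{proof}
By Minty's theorem, it suffices to solve $f\in x+Ax+N_C(x)$ for a given $f\in\HH$. Each coordinate in \eqref{defA} involves finitely many coordinates of $x$, and finitely supported vectors belong to $\dom A$.

Let $\Pi_N$ be the projection onto the subspace $\HH_N$ spanned by the first $N$ coordinates of both $v$ and $y$. It maps $C$ into itself. The variational inequality on the compact convex set $C\cap\HH_N$ has a solution $x_{[N]}$:
\begin{equation}\label{VI}
\ip{f-x_{[N]}-Ax_{[N]}}{\Pi_Nu-x_{[N]}}\le0\qquad\text{for all }u\in C .
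\end{equation}
Since $\varphi(0)<1$, there is a multiplier $\mu_N\ge0$ such that
$$\Pi_N(f-x_{[N]}-Ax_{[N]})\in\mu_N\,\partial(\varphi|_{\HH_N})(x_{[N]}),\qquad\mu_N\big(\varphi(x_{[N]})-1\big)=0 .$$
Pairing with $x_{[N]}$ gives $\|x_{[N]}\|^2+\mu_N=\ip f{x_{[N]}}$. Hence $\|x_{[N]}\|\le\|f\|$ and $\mu_N\le\|f\|^2$. Along a subsequence, $x_{[N]}$ converges weakly to some $x\in C$ and $\mu_N\to\mu$.

Suppose $\mu=0$. Passing to the limit in each coordinate, we see that the right-hand side of \eqref{defA} at $x$ equals $f-x$. So $x\in\dom A$ and $x+Ax=f$, which suffices.

Suppose $\mu>0$, and write $x_{[N]}=(v,y)$. If $v^m\ne0$, the corresponding equation and \eqref{rho} give
$$\frac{\mu_N}2\le|\ip f{(e_m,0)}|+\sum_{k\in\mathcal B_{m-1}\cup\mathcal B_m}2^{-k}.$$
If $y^k\ne0$, they give $\mu_N\le\rho_k(1+2b_k)\|f\|\le2^{1-k}\|f\|$. These bounds do not depend on $N$, and tend to $0$ as $m,k\to\infty$. For large $N$ in the subsequence, $x_{[N]}$ therefore lies in a fixed space $\HH_{N_0}$. It follows that $x_{[N]}\to x$ and $Ax_{[N]}\to Ax$ strongly, and \eqref{VI} gives $f-x-Ax\in N_C(x)$.
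\end{proof}

\subsection{Strong convergence: proof of Theorem \ref{T3}}
If $(\beta_n)$ is nondecreasing, then $\sigma_n\le\beta_n\tau_n$. The series \eqref{overlap} is then $\sum\lambda_n/\tau_n$, which diverges by the Abel--Dini theorem. So we assume \eqref{overlap}.

Normalize $\Phi_2(0)=0$ and put $F=\Phi+\Phi_2$. As in Bruck's argument \cite{Bruck}, we test the subgradient inequalities at a later iterate and at its opposite. Applying \eqref{even1} to the four terms of \eqref{incl} gives
$$|\ip{x_k-x_{k+1}}{x_{n+1}}|\le\lambda_kd_k+\lambda_kF(x_{n+1})+\lambda_k\beta_k\Psi(x_{n+1}).$$
Summing over $m\le k\le n$, we obtain
\begin{equation}\label{bruck}
\big|\ip{x_m}{x_{n+1}}-\|x_{n+1}\|^2\big|\le\sum_{k\ge m}\lambda_kd_k+\eta_n,\qquad\eta_n:=\tau_nF(x_{n+1})+\sigma_n\Psi(x_{n+1}).
\end{equation}
Since $\Phi_2(x_{n+1})\le\ip{a_n}{x_{n+1}}$, inequality \eqref{values} shows that
$$\eta_n\min\Big\{\frac{\lambda_n}{\tau_n},\frac{\lambda_n\beta_n}{\sigma_n}\Big\}\le3\lambda_nd_n .$$
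The right-hand side is summable. By \eqref{overlap}, there is a subsequence with $\eta_{n_j}\to0$, and we may assume that $x_{n_j+1}$ converges weakly to some $\bar x$. Then $F(\bar x)=\Psi(\bar x)=0$, so $\bar x$ minimizes all four potentials and belongs to $S$.

Let $\ell=\lim\|x_n\|$. Taking $n=n_j$ in \eqref{bruck} gives $|\ip{x_m}{\bar x}-\ell^2|\le\sum_{k\ge m}\lambda_kd_k$. Thus $\ip{x_m}{\bar x}\to\ell^2$, whence $\|\bar x\|=\ell$ and $\|x_m-\bar x\|\to0$. \qed

\subsection{Oscillating parameters: proof of Theorem \ref{T4}}
We again emulate projections along the chain of \S\ref{chain}. The use of widely separated scales to encode many projections in few operators is borrowed from \cite{KM,KP}.

\emph{The space.} Let $(f_k)$ be an orthonormal basis of a second copy of $\ell^2$, and put $g_k=c_k+2^{-k}f_k\in\ell^2\oplus\ell^2$. Let $\HH$ be the closed span of the $g_k$, and let $g_k^*$ be the orthogonal projection of $2^kf_k$ onto $\HH$. Then $\ip{g_j^*}{g_k}$ equals $1$ if $j=k$ and $0$ otherwise. For a finite set $J$, the continuous map $x\mapsto x-\sum_{j\in J}\ip{g_j^*}xg_j$ shows that
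\begin{equation}\label{synth}
\{x\in\HH:\ip{g_j^*}x=0\text{ for all }j\in J\}=\overline{\spn}\{g_j:j\notin J\}.
\end{equation}
Taking $J=\mathcal B_1\cup\dots\cup\mathcal B_m$ with $m\to\infty$, we see that only $0$ is orthogonal to all the $g_j^*$.

For $k\in\mathcal B_m$, let $J_k=(\mathcal B_1\cup\dots\cup\mathcal B_{m+1})\setminus\{k\}$, and let $\Pi_k$ be the orthogonal projection onto the space \eqref{synth} with $J=J_k$. This space is spanned by $g_k$ and by vectors orthogonal to $g_1,\dots,g_k$. So $\Pi_k$ acts on $g_1,\dots,g_k$ as the projection onto $\R g_k$. With $x_1=g_1/\|g_1\|$, it follows that
$$\|\Pi_k\cdots\Pi_1x_1\|\ge\varrho':=\varrho\prod_{j\ge1}(1+4^{-j})^{-1}>0 .$$
Put $\eps_k=2^{-k}\varrho'/6$. Since $J_k$ is finite, there is $\Lambda_k>0$ such that
\begin{equation}\label{gap}
\Lambda_k\sum_{j\in J_k}\ip{g_j^*}x^2\ge\log(1/\eps_k)\,\|x-\Pi_kx\|^2\qquad\text{for all }x\in\HH .
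\end{equation}

\emph{Two orders on the indices.} Let $\prec$ list the blocks as $\mathcal B_2,\mathcal B_1,\mathcal B_4,\mathcal B_3,\dots$, each in increasing order. Let $\prec'$ list them as $\mathcal B_1,\mathcal B_3,\mathcal B_2,\mathcal B_5,\mathcal B_4,\dots$, each in decreasing order. In both orders, every index has finitely many predecessors. Two indices in equal or adjacent blocks are ordered oppositely by $\prec$ and $\prec'$. All other pairs keep their natural order in both. Hence
$$J_k=\{j:\ j\prec k\ \text{ or }\ j\prec'k\}.$$
By recursion along $\prec$, choose first $s_k\ge1$ and then $\alpha_k>0$ such that
$$s_k\alpha_j\ge\Lambda_k\quad(j\prec k),\qquad s_j\alpha_k\|g_k^*\|^2\le\eps_j2^{-k}\quad(j\preceq k).$$
Then, by recursion along $\prec'$, choose integers $t_k\ge2^ks_k^2$ and numbers $\alpha_k'>0$ such that
$$t_k\alpha_j'\ge\Lambda_k\quad(j\prec'k),\qquad t_j\alpha_k'\|g_k^*\|^2\le\eps_j2^{-k}\quad(j\preceq'k).$$
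Define $Px=\sum_j\alpha_j\ip{g_j^*}xg_j^*$ and $Qx=\sum_j\alpha_j'\ip{g_j^*}xg_j^*$. Both are positive semidefinite with norm at most $\frac12$, and $Q$ is injective.

\emph{The iteration.} For $k=1,2,\dots$, perform $t_k$ steps with $\lambda_n=s_k/t_k\le\frac12$. Then $\sum\lambda_n=\sum s_k=\infty$ and $\sum\lambda_n^2=\sum s_k^2/t_k\le1$. Stage $k$ applies the operator $(I-R_k/t_k)^{t_k}$, where $R_k=s_kP+t_kQ$.

Let $R_k'$ be the part of $R_k$ coming from the indices $j\in J_k$, so that $0\le R_k'\le R_k\le t_kI$. If $j\notin J_k$, then $k\preceq j$ and $k\preceq'j$; therefore $\|R_k-R_k'\|\le2\eps_k$. If $j\in J_k$, then $s_k\alpha_j+t_k\alpha_j'\ge\Lambda_k$. The operator $R_k'$ vanishes on the range of $\Pi_k$ and, by \eqref{gap}, is at least $\log(1/\eps_k)$ on its orthogonal complement. Consequently
$$\|(I-R_k/t_k)^{t_k}-\Pi_k\|\le\|R_k-R_k'\|+\|(I-R_k'/t_k)^{t_k}-\Pi_k\|\le3\eps_k .$$
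At the end of stage $k$, the iterate is thus within $3\sum_j\eps_j=\varrho'/2$ of $\Pi_k\cdots\Pi_1x_1$. As the norms are nonincreasing, $\|x_n\|\ge\varrho'/2$ for all $n$.

On the other hand, Lemma \ref{Ldiss} gives $\sum\ip{Qx_n}{x_n}<\infty$. Every weak cluster point of $(x_n)$ therefore lies in $\ker Q=\{0\}$, and $(x_n)$ converges weakly to $0$. \qed

\end{document}
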